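# The Price of Personalised Accounting: Nearly tight bounds for turning data-dependent accountants into differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalised moments accountant charges each record the privacy loss that it suffers on the dataset actually held. The resulting figure depends on the data, so it is not itself a differential privacy guarantee. We determine what such a figure is worth. With worst-case accounting, $(\epsilon,\delta)$-differential privacy permits an accountant budget of order $\epsilon^2/\log(1/\delta)$. We show that with personalised, data-dependent accounting on $N$ records the permissible budget is

$$\frac{\epsilon^3}{\log N\,\log(1/\delta)},$$

up to a factor $\log^3(\epsilon^{-1}\log(1/\delta))$. In one direction, we give a wrapper that makes any mechanism private on all inputs, and preserves its output distribution whenever the accountants respect this budget on large subsets of the data. The best general wrapper that we know of supports a budget of order $\epsilon^4/\log^3(1/\delta)$. In the other direction, we construct a sequence of noisy binary votes whose accountants are nearly this small on every subset of the data, yet whose accuracy no private algorithm can match. In particular, no privacy filter for per-instance losses can be lossless, even up to a constant factor.

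## 1 Introduction

Differential privacy [2] is a statement about all pairs of neighbouring datasets, and so noise is usually calibrated to the least favourable pair. A curator holds just one dataset, on which the algorithm may be far more stable. Many analyses, including those of teacher ensembles [1, 4, 5], therefore evaluate the privacy loss on the data at hand.

Jordon, Yoon and van der Schaar [1] combine two ideas in their *personalised moments accountants*. The first is to add up losses separately for each record, and only then take the maximum over records. The second is to let the loss of a record depend on the other records that are present.

Each idea on its own is known to be compatible with worst-case privacy at no cost. If individual losses do not depend on the other records, the filter of Feldman and Zrnic [7] applies. If each scalar query has one sensitivity bound for all records, valid on the subsets of the data, Lipschitz extension [11, 12] makes that bound global. Finding a counterpart of the Feldman–Zrnic filter for data-dependent losses is listed as an open problem in [8].

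Some further mechanism is certainly needed. Algorithm 1 of [1] stops when its largest accountant is exhausted and releases a student model, and this alone does not ensure privacy. Take two partitions whose teachers vote 0 and 1 respectively, except that any teacher trained on a special record votes 1. Adding that record multiplies the largest charge per query by four. A student that stores its number of training labels then reveals whether the record is present.

In this work we ask how much of a personalised, data-dependent analysis can be kept by *any* repair. Let $\rho^*(\epsilon,\delta,N)$ be the supremum of the budgets $\rho$ with the following property. Every mechanism $\mathcal M$ has an $(\epsilon,\delta)$-differentially private replacement, on datasets of at most $N$ records, that is within total variation distance $\delta$ of $\mathcal M(D)$ whenever the order-$l$ accountants of $\mathcal M$ at all subsets of $D$ are at most $\rho\, l(l+1)$.

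**Main result.** Put $R=\ln(1/\delta)/\epsilon$. There are absolute constants $c,C>0$ such that, for $\epsilon\le1$, $R\ge C$ and $R^C\le N\le1/\delta$,

$$c\,\frac{\epsilon^3}{\ln N\,\ln(1/\delta)}\;\le\;\rho^*(\epsilon,\delta,N)\;\le\;C\,\frac{\epsilon^3\ln^3R}{\ln N\,\ln(1/\delta)}.$$

Combining the two ideas therefore costs a factor of about $(\log N)/\epsilon$ in the number of queries. For constant $\epsilon$ and $\delta=1/\mathrm{poly}(N)$, the factor is $\log N$ up to powers of $\log\log N$. The left inequality is proved in Section 4 and the right one in Section 5.

## 2 Related Works

The moments accountant is due to Abadi et al. [3]. PATE [4, 5] bounds it in a data-dependent way, and Wang [6] studies per-instance losses in general. Publishing a sanitised value of such a loss, as in [5], does not give the underlying algorithm a worst-case guarantee at that level. Generalised propose-test-release [9], building on [10], does give one, but needs a private upper bound on the loss, which must be supplied for each application.

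The closest works are *privacy wrappers* that inspect subsets of the input. For a real-valued function, Cummings and Durfee [11] and Linder et al. [12] lose at most a constant factor in noise. The wrapper of Kohli and Laskowski [13] loses a factor of order $R$ (see the analysis in [12]). Ghazi et al. [14] handle arbitrary mechanisms, provided that subsets differing in $\Theta(R)$ records give indistinguishable outputs. Deducing this from an accountant requires $\rho=O(\epsilon^4/\log^3(1/\delta))$. For $N\le1/\delta$, our budget is larger by a factor $\Omega(R)$.

Borgs et al. [15] show that a mechanism satisfying *pure* differential privacy on a family of datasets extends to all datasets with a factor two in $\epsilon$. Our wrapper combines their idea of extending log-densities with propose-test-release. Our lower bound shows that the corresponding statement for approximate privacy is false, even for families closed under taking subsets.

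Obstructions that come from a net on which a Hilbert-valued map is Lipschitz are familiar in extension theory [17, 18]. Those examples do not suffice here, because our map must also be Lipschitz on *every subset* of each dataset in the net. Arranging this is the main work of Section 5. We use a colouring modelled on tree codes [19], and the edge-parity description of $\mathbb Z_2$-homology covers [20].

## 3 Differential Privacy

A dataset is a finite subset of a universe $\mathcal U$. Private algorithms are run on datasets of at most $N$ records, where $N\ge2$ is public. A *link* is a pair $\{A,A\setminus\{u\}\}$ with $u\in A$, and its two members are *neighbours*. We write $p_A$ for the density of $\mathcal M(A)$ with respect to a fixed measure, $\mathrm{TV}$ for total variation distance, and $z_+=\max(z,0)$.

**Definition 1** (Differential privacy [2]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(A)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(B)\in S)+\delta$ for all neighbours $A,B$ and all events $S$.

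Iterating this along $k$ links from $A$ to $B$ gives *group privacy*:

$$\mathbb P(\mathcal A(A)\in S)\le e^{k\epsilon}\big(\mathbb P(\mathcal A(B)\in S)+k\delta\big).$$

## 4 From Personalised Accountants to Differential Privacy

### 4.1 Personalised Moments Accountants

For neighbours $A,B$, let

$$\alpha(l;A,B)=\ln\mathbb E_{y\sim\mathcal M(A)}\big(p_A(y)/p_B(y)\big)^l .$$

In the terminology of [1], the *downwards* accountant of $u$ at $A$ is $\alpha(l;A,A\setminus\{u\})$. The *upwards* accountant at $A$ is $\max_{u\in\mathcal U}\alpha(l;A,A\cup\{u\})$.

**Definition 2** (Safe links and depth). A link $\{A,B\}$ is *$\rho$-safe* if $\alpha(l;A,B)$ and $\alpha(l;B,A)$ are at most $\rho\,l(l+1)$ for all real $l\ge1$. We let $\mathrm{depth}(E)$ be the largest $q\in\{0,1,\dots,\infty\}$ such that every link $\{A,A\setminus\{u\}\}$ with $A\subseteq E$ and $|E\setminus A|<q$ is $\rho$-safe.

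Note that $\mathrm{depth}(E\setminus\{u\})\ge\mathrm{depth}(E)-1$. Depth involves only subsets of $E$, so our wrapper never needs to consider a record that the curator does not hold.

### 4.2 Standard facts about the accountants

For a fixed link, $\alpha$ is additive over independent queries. If the absolute log-likelihood ratio of a query is at most $e_0$, its contribution is at most $\frac12e_0^2\,l(l+1)$ [16, Prop. 3.3]. We also use the usual tail bound. Say that $y$ *violates* the link $\{A,B\}$ if $p_A(y)>e^\lambda p_B(y)$ or $p_B(y)>e^\lambda p_A(y)$.

**Lemma 1.** If $\{A,B\}$ is $\rho$-safe and $\lambda\ge4\rho$, it is violated with probability at most $2e^{-\lambda^2/(8\rho)}$ under each of $\mathcal M(A)$ and $\mathcal M(B)$.

*Proof.* Markov's inequality with $l=\lambda/(4\rho)$ gives $\mathbb P_A(p_A>e^\lambda p_B)\le e^{2\rho l^2-\lambda l}=e^{-\lambda^2/(8\rho)}$. The same event is no more likely under $B$. Now exchange $A$ and $B$. $\square$

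### 4.3 The wrapper

Fix an integer $r$. For $E\subseteq D$, define

$$\mathrm{pen}_D(E)=|D\setminus E|+\big(15r-\mathrm{depth}(E)\big)_+ .$$

Let $\kappa(D)=\min_{E\subseteq D}\mathrm{pen}_D(E)$ and $\mathcal E_D=\{E\subseteq D:\mathrm{pen}_D(E)\le7r\}$. If $D'=D\cup\{u\}$ with $u\notin D$, then

$$\begin{aligned}\mathrm{pen}_{D'}(E)&=\mathrm{pen}_D(E)+1&&\text{for }E\subseteq D,\\ \mathrm{pen}_D(E\setminus\{u\})&\le\mathrm{pen}_{D'}(E)+1&&\text{for }u\in E\subseteq D'.\end{aligned}\tag{1}$$

In particular, $\kappa$ has sensitivity 1.

Running $\mathcal M$ on one low-penalty subset would incur a group-privacy loss, since neighbouring inputs may select subsets that are $\Theta(r)$ records apart. We instead let each possible output select its own subset.

---

**Algorithm 1** The wrapper $\mathcal W$

1. **Input:** dataset $D$, mechanism $\mathcal M$, parameters $\epsilon,r,\lambda,\rho$.
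2. If $\kappa(D)+\mathrm{Lap}(2/\epsilon)>2r$ or $\mathcal E_D$ is empty, output $\perp$.
3. Set $g_D(y)=\max_{E\in\mathcal E_D}\,p_E(y)\,e^{-3\lambda\,\mathrm{pen}_D(E)}$ and $Z_D=\int g_D$.
4. **Output:** a sample from the density $g_D/Z_D$.

---

**Theorem 1** (Wrapper). Let $0<\epsilon\le1$ and $0<\delta<1$, and choose

$$r\ge\frac2\epsilon\ln\frac4\delta,\qquad0<\lambda\le\frac\epsilon{16},\qquad\rho=\frac{\lambda^2}{300\,r\ln(N+1)}.$$

For every $\mathcal M$, Algorithm 1 is $(\epsilon,\delta)$-differentially private. Moreover, if $\mathrm{pen}_D(E)\le r$, then

$$\mathrm{TV}\big(\mathcal W(D),\mathcal M(E)\big)\le4\lambda\,\mathrm{pen}_D(E)+\delta .$$

In particular, $\mathrm{TV}(\mathcal W(D),\mathcal M(D))\le\delta$ whenever $\mathrm{depth}(D)\ge15r$.

*Proof.* Note that $r\ge3$. Fix $D\subseteq D'$ with $|D'\setminus D|\le1$, and put $\mathcal E=\mathcal E_D\cup\mathcal E_{D'}$.

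*Step 1: most outputs violate no relevant link.* Let $H$ be the graph formed by $\mathcal E$ and the links $\{A,A\setminus\{u\}\}$ with $A\subseteq E\in\mathcal E$ and $|E\setminus A|\le7r$. Every $E\in\mathcal E$ has depth at least $8r$, so all these links are safe.

For $E,E'\in\mathcal E$ we have $|E\setminus E'|\le|D'\setminus E'|\le7r+1$. Thus $H$ contains a path of length $|E\triangle E'|$ from $E$ to $E'$, passing through $E\cap E'$. Every vertex of $H$ is therefore within $3(7r+1)\le22r$ steps of every $E\in\mathcal E$. Each vertex omits at most $14r+2$ records of $D'$, so $H$ has at most $(N+1)^{15r}$ vertices and at most that many links.

Call $y$ *regular* if it violates no link of $H$. If $y$ is irregular and $E\in\mathcal E$, take a violated link nearest to $E$, with nearer endpoint $A$. No link on a shortest path from $E$ to $A$ is violated, so $p_E(y)\le e^{22\lambda r}p_A(y)$. Summing Lemma 1 over links, endpoints and $E$ gives

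$$\zeta:=\sum_{E\in\mathcal E}\mathbb P_E(\text{irregular})\le4e^{22\lambda r}(N+1)^{30r}e^{-\lambda^2/(8\rho)}\le\frac\delta8e^{-9\lambda r}.\tag{2}$$

The last step uses $e^{-\lambda^2/(8\rho)}\le(N+1)^{-37r}$ and $32e^{31\lambda r}/\delta\le8e^{5r/2}\le3^{7r}$.

For regular $y$ and $E,E'\in\mathcal E_D$, the path above gives

$$p_{E'}(y)\le e^{\lambda(\mathrm{pen}_D(E)+\mathrm{pen}_D(E'))}\,p_E(y).\tag{3}$$

The same holds with $D'$ in place of $D$.

*Step 2: privacy.* Let $D'=D\cup\{u\}$. If either $\kappa(D)$ or $\kappa(D')$ exceeds $3r$, both are at least $3r$. Both runs then output $\perp$ with probability at least $1-\delta/8$, which suffices. So assume that both are at most $3r$. Then $Z_D,Z_{D'}\ge e^{-9\lambda r}$.

Let $y$ be regular. The densities $p_A(y)$ for $A\in H$ are all zero or all positive, and we may assume the latter. Suppose $E$ attains the maximum in $g_D(y)$. Comparing $E$ with a minimiser of $\mathrm{pen}_D$ by (3) gives

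$$3\big(\mathrm{pen}_D(E)-\kappa(D)\big)\le\mathrm{pen}_D(E)+\kappa(D).$$

Hence $\mathrm{pen}_D(E)\le6r$. By (1), $E\in\mathcal E_{D'}$ and $g_{D'}(y)\ge e^{-3\lambda}g_D(y)$.

Likewise, a maximiser $E'$ for $g_{D'}(y)$ has penalty at most $6r$. By (1), $E'\setminus\{u\}$ lies in $\mathcal E_D$ and its penalty is larger by at most 1. Its density at $y$ is at least $e^{-\lambda}p_{E'}(y)$. Hence $g_D(y)\ge e^{-4\lambda}g_{D'}(y)$.

For every event $S$ we therefore have $\int_Sg_D\le e^{4\lambda}\int_Sg_{D'}+\zeta$. Also $Z_{D'}\le e^{4\lambda}Z_D+\zeta$. Together with (2), these give

$$\frac{\int_Sg_D}{Z_D}\le e^{8\lambda}\frac{\int_Sg_{D'}}{Z_{D'}}+\frac{3\zeta}{Z_D}\le e^{\epsilon/2}\frac{\int_Sg_{D'}}{Z_{D'}}+\frac{3\delta}8 .$$

The same holds with $D$ and $D'$ exchanged. Composing with the $(\epsilon/2,0)$-private Laplace test proves privacy.

*Step 3: accuracy.* Take $D'=D$ and let $k=\mathrm{pen}_D(E)\le r$. The test passes with probability at least $1-\delta/8$. We have $g_D\ge e^{-3\lambda k}p_E$ everywhere, and (3) gives $g_D\le e^{\lambda k}p_E$ on regular outputs. Thus $Z_D\le e^{\lambda k}+\zeta$, and so $g_D/Z_D\ge(1-4\lambda k-\zeta)\,p_E$. The bound follows. $\square$

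Taking the smallest permitted $r$ and $\lambda=\epsilon/16$ gives the left inequality of the main result.

**Remarks.** (i) The budget does not depend on the number of queries, the output space or $\mathcal U$. The mechanism may choose its queries adaptively and may include the training of a student.

(ii) Up to $r$ records may exceed the budget arbitrarily, provided that removing them leaves a set of depth $15r$.

(iii) The wrapper inspects $N^{O(r)}$ subsets. Exponential dependence on $r$ is already necessary for wrapping real-valued black boxes with large range and failure probability $\delta$ [12, Theorem 6.1].

### 4.4 Choosing the number of queries

In [1], the number of labels given to the student depends on the data. This too can be made private. Let $\mathcal M_T$ output the first $T\le T_{\max}$ answers of a mechanism. Let $T^*(D)$ be the largest $T$ for which $D$ has depth at least $15r$ with respect to $\mathcal M_T$.

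**Corollary 1.** Let $0<\beta<1$, $r=\lceil17\epsilon^{-1}\ln(2T_{\max}/\delta)\rceil$ and $\lambda=\beta/(5r)$, with $\epsilon,\delta,\rho$ as in Theorem 1. There is a $(2\epsilon,\delta)$-differentially private algorithm that can be coupled with $\mathcal M_{T_{\max}}(D)$ so that, with probability at least $1-\beta-2\delta$, it reproduces at least the first $T^*(D)$ answers.

*Proof.* Let $\kappa_T$ be $\kappa$ for $\mathcal M_T$. It has sensitivity 1 and, by data processing, is nondecreasing in $T$. Run AboveThreshold on $\kappa_1,\kappa_2,\dots$ with threshold $r/2$. This is $\epsilon$-private, and with probability $1-\delta$ every comparison is correct up to an additive $8\epsilon^{-1}\ln(2T_{\max}/\delta)<r/2$ [2, Section 3.6].

Let $\hat T$ be the last index before the threshold is crossed, or $T_{\max}$ if it never is, and apply Algorithm 1 to $\mathcal M_{\hat T}$. On the event above, $\hat T\ge T^*(D)$ and $\kappa_{\hat T}(D)\le r$. The output is then within $4\lambda r+\delta$ of $\mathcal M_{\hat T}(E)$ for some $E$ with $|D\setminus E|\le r$.

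The links from $D$ down to $E$ are safe for $\mathcal M_{T^*}$. By Pinsker's inequality, each has total variation at most $\sqrt\rho\le\lambda$. The total error is at most $5\lambda r+2\delta=\beta+2\delta$. $\square$

## 5 The Loss is Unavoidable

The next theorem grants more than Theorem 1 needs. The accountants are small at every subset of the data, and the upwards accountant ranges over the whole universe.

**Theorem 2** (Lower bound). There is an absolute constant $C$ such that the following holds. Let $0<\epsilon\le1$ and $0<\delta\le\beta\le1/100$. Put $R=\ln(1/\beta)/\epsilon$, and suppose that $R\ge C$ and $R^C\le N\le\min(1/\delta,e^R)$. There are a family $\mathcal G$ of datasets with $N$ records, and a mechanism $\mathcal M$ that outputs independent noisy bits, such that:

(a) at every subset of every $D\in\mathcal G$, the upwards accountant and all downwards accountants are at most $\rho\,l(l+1)$, where
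$$\rho=\frac{C\epsilon^3\ln^3R}{\ln N\,\ln(1/\beta)};$$

(b) no $(\epsilon,\delta)$-differentially private $\mathcal A$ satisfies $\mathrm{TV}(\mathcal A(D),\mathcal M(D))\le\beta$ for all $D\in\mathcal G$.

Setting $\beta=\delta$ gives the right inequality of the main result. Setting $\beta=1/100$ shows that the exponent 3 persists when constant error is allowed.

In the construction, a dataset encodes a position in a locally tree-like graph. The family $\mathcal G$ consists of the datasets positioned at well-separated *landmarks*, and $\mathcal M$ weakly reveals a label of the landmark. Deleting records makes the position ambiguous only along a few branches, and we can interpolate smoothly over those. A private algorithm must also behave smoothly on all the positions between landmarks, which turns out to be impossible.

### 5.1 The construction

Set

$$t=\Big\lfloor\frac{\ln N}{20\ln R}\Big\rfloor,\quad n=\Big\lceil\frac{t^2R}\epsilon\Big\rceil,\quad J=2\Big\lfloor\frac R{16}\Big\rfloor,\quad L=20n^2,\quad\gamma=\frac{3\epsilon}t,\quad\mu=8\gamma .$$

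For large $C$ we have $48\le t\le R$, $1/\epsilon\le R$, $16\le J\le n\le R^5$, $\mu\le\frac12$ and $\gamma n\ge3tR$. Also $2^t\le n^t\le N^{1/4}$.

**The graph.** Take the free product of copies of $\mathbb Z_2$, with one generator for each $t$-element set $I\subseteq[n]$. Let $\phi$ be the homomorphism to $\{\pm1\}^n$ that sends generator $I$ to the vector equal to $-1$ exactly on $I$.

A free product of finite groups is residually finite. It therefore has a finite-index normal subgroup that lies in $\ker\phi$ and contains no nontrivial word of length at most $2L$. Let $\Gamma$ be the Cayley graph of the quotient, with distance $d$. It is finite and connected, has degree $k=\binom nt$, and has girth greater than $2L$. Crossing the edge $\{v,vI\}$ flips the coordinates $I$ of $\phi(v)$, so

$$\|\phi(v)-\phi(v')\|_2\le2\sqrt{t\,d(v,v')}.\tag{4}$$

Fix a maximal set $X$ of vertices at pairwise distance at least $J$. These are the landmarks. Every vertex is within distance $J$ of one.

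**Lemma 2** (Colouring). The edges of $\Gamma$ can be coloured with $N$ colours so that every connected set of $m\le L$ edges has at least $m/2$ colours.

*Proof.* Colour independently and uniformly. A given set fails only if more than $m/2$ of its edges repeat an earlier colour. This has probability at most $2^m(L/N)^{m/2}$.

The line graph has degree below $2k$, so each edge lies in at most $(2ek)^m$ connected sets of size $m$. Give such a set the weight $z=(8ek)^{-m}$. The weights of the sets containing a fixed edge sum to at most $1/3$. Hence the product of $1-z$ over all sets meeting a given $m$-set is at least $(2/3)^m$.

The asymmetric local lemma [21, Lemma 5.1.1] thus applies provided that $2^m(L/N)^{m/2}\le(8ek)^{-m}(2/3)^m$. This is the condition $N\ge(24ek)^2L$, which holds. $\square$

**The datasets.** Fix such a colouring and a vertex $v_0$. Identify edge sets with vectors $b$ over $\mathbb F_2$, and let $\partial b$ be the vector of vertex-degree parities. Put

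$$B_v=\{b:\partial b=\mathbf 1_v+\mathbf 1_{v_0}\}.$$

These sets are disjoint, and nonempty because $\Gamma$ is connected. We say that $b\in B_v$ has *position* $v$.

A record is a colour together with a bit for each edge of that colour. The dataset $D(b)$ consists of the $N$ records obtained by restricting $b$ to each colour. Toggling the edge $\{v,vI\}$ moves the position from $v$ to $vI$ and replaces exactly one record. Let

$$\mathcal G=\{D(b):b\in B_x,\ x\in X\}.$$

For an arbitrary dataset $E$, define

$$a_E(v)=\min_{b\in B_v}|E\setminus D(b)|,$$

the number of deletions needed to make $E$ consistent with position $v$. It changes by at most 1 across a link.

**Lemma 3** (Small connecting trees). Let $b\in B_x$, and let $v_1,\dots,v_m$ be vertices with

$$h:=|D(b)\setminus E|+\sum_ia_E(v_i)<L/2 .$$

Then $x,v_1,\dots,v_m$ lie in a subtree of $\Gamma$ with at most $2h$ edges.

*Proof.* Let $b_i\in B_{v_i}$ attain $a_E(v_i)$. Since $\partial(b+b_i)=\mathbf 1_x+\mathbf 1_{v_i}$, the edge set $b+b_i$ contains a path from $x$ to $v_i$.

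If a colour appears on this path, the record of $D(b)$ with that colour is not in $D(b_i)$. That record lies in $D(b)\setminus E$ or in $E\setminus D(b_i)$. The union of the paths is therefore connected and has at most $h$ colours. By Lemma 2 it has no connected subset of $L$ edges, and so it has at most $2h$ edges. It is acyclic because of the girth. $\square$

By the girth, such a subtree contains every path of length at most $L$ that joins two of its vertices.

**The mechanism.** A *bracket* at a vertex $w$ is a path through $w$ of length at most $8n$. Either endpoint may equal $w$. Writing $v,v'$ for the endpoints, define

$$\sigma_E(w)=\max_{\text{brackets at }w}\ \min\big\{d(w,v)-4a_E(v),\ d(w,v')-4a_E(v')\big\}.$$

Thus $\sigma_E(w)$ is large when $E$ is nearly consistent with distant positions in two different directions from $w$. Define the score

$$s_E(w)=\begin{cases}\max\{\sigma_E(w),\,J-4a_E(w)\}&w\in X,\\ \sigma_E(w)&w\notin X.\end{cases}$$

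Scores change by at most 4 across a link. The one-vertex bracket shows that $\sigma_E\le s_E\le\sigma_E+J$.

Put $\theta=20\ln n/J$, which is at most $1/20$ for large $C$. Define

$$\omega_E(w)=\big(e^{\theta s_E(w)}-e^{\theta J/2}\big)_+,\qquad F(E)=\frac{\sum_w\omega_E(w)\,\phi(w)}{\sum_w\omega_E(w)},$$

with $F(E)=0$ if all weights vanish. Finally, let

$$G(E)=\min\Big\{1,\frac{(|E|-N+n)_+}n\Big\}\,F(E)\in[-1,1]^n .$$

The mechanism $\mathcal M(E)$ outputs independent signs $Y_1,\dots,Y_n$ with $\mathbb E\,Y_i=\mu\,G_i(E)$.

### 5.2 Bounding the Personalised Moments Accountants

Fix $x\in X$ and $b\in B_x$. Call $E$ *near* if $|E\setminus D(b)|\le1$ and $|D(b)\setminus E|\le n$. Call $w$ an *anchor* of $E$ if $s_E(w)>J/4$, and let $s^*=\max_ws_E(w)$. We omit the subscript $E$ when it is clear.

**Lemma 4** (Anchors). Let $E$ be near.

(i) There are at most $n^3$ anchors.

(ii) Any two anchors with scores at least $s^*-J/4$ are within distance $3J$.

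(iii) If $E=D(b)$, then $x$ is the only anchor and $G(E)=\phi(x)$.

*Proof.* An anchor has $\sigma(w)>-J$. Each endpoint $v$ of its optimal bracket therefore has $4a(v)\le8n+J$, so $a(v)\le3n$. Lemma 3 gives $d(x,v)\le8n$. All these brackets thus lie in the ball of radius $16n$ about $x$. This ball is a tree, which we root at $x$.

(i) Every anchor either has $\sigma(w)\ge1$ or is a landmark with $a(w)<3J/16$.

An anchor $w$ of the first kind has a descendant $v$, an endpoint of its bracket, with $d(w,v)\ge4a(v)+1$. Let $w_1,\dots,w_m$ be the anchors of this kind that have no other such anchor below them, with corresponding descendants $v_i$. The paths from $w_i$ to $v_i$ are edge-disjoint. If $m>2n$, apply Lemma 3 to $2n+1$ of the $v_i$. This is allowed since $n+3n(2n+1)<L/2$, and it gives

$$\sum_i\big(4a(v_i)+1\big)\le2n+2\sum_ia(v_i),$$

a contradiction. So $m\le2n$. Every anchor of the first kind lies on a path from $x$ to some $v_i$, so there are at most $2n(8n+1)$ of them.

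A tree containing $m\ge2$ landmarks has at least $mJ/2$ edges. Indeed, the initial $J/2$ edges of a path from each landmark to another form disjoint sets. If there were $m=n+1$ anchors of the second kind, Lemma 3 would give $mJ/2\le2n+3mJ/8$. This is false for $J\ge16$. The total number of anchors is at most $2n(8n+1)+n\le n^3$.

(ii) Let $w\ne w'$ be two such anchors. At most one arm of the optimal bracket at $w$ starts towards $w'$. Choose the endpoint $v$ of an arm that does not, and choose $v'$ for $w'$ in the same way. Then $v,w,w',v'$ lie in this order on a path, of length $\ell$ say.

Since $\sigma(w),\sigma(w')>-J$, we have $\ell\ge4a(v)+4a(v')-2J$. Lemma 3 gives $\ell\le2n+2a(v)+2a(v')$. Hence $\ell\le4n+2J\le8n$, so this path is itself a bracket. Using it at a midpoint of $w$ and $w'$ gives

$$s^*\ge\min\{\sigma(w),\sigma(w')\}+\lfloor d(w,w')/2\rfloor\ge s^*-\tfrac54J+\lfloor d(w,w')/2\rfloor .$$

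Thus $d(w,w')\le\frac52J+1\le3J$.

(iii) Now $D(b)\setminus E$ is empty. A bracket witnessing $\sigma(w)\ge1$ would be longer than $4a(v)+4a(v')$, while Lemma 3 bounds its length by $2a(v)+2a(v')$. A landmark $w\ne x$ with $a(w)<3J/16$ would satisfy $J\le d(x,w)\le2a(w)$. Both are impossible. Since $s(x)=J$, the claim follows. $\square$

**Lemma 5** (Smoothness). If $E,E'$ are neighbours and both are near, then

$$\|F(E)-F(E')\|_2\le4800\sqrt{t/J}\,\ln n .$$

*Proof.* Sums below run over the anchors of $E$, and primes refer to $E'$. A vertex with nonzero weight in either dataset has $s(w)>J/2-4\ge J/4$, so no weight is omitted.

Put $P=\sum e^{\theta s(w)}$ and $W=\sum\omega(w)$, and let $w^*$ attain $s^*$. We have $s^*\ge s(x)\ge J-4\ge3J/4$ and $e^{\theta J/4}=n^5$. By Lemma 4(i),

$$P-W\le n^3e^{\theta J/2}\le n^{-2}e^{\theta s^*},$$

so $W\ge P/2$.

Split the anchors according to whether their score is at least $s^*-J/4$. Lemma 4 and (4) give

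$$\sum e^{\theta s(w)}\|\phi(w)-\phi(w^*)\|_2\le2\sqrt{3tJ}\,P+n^3\cdot n^{-5}e^{\theta s^*}\cdot2\sqrt n\le4\sqrt{tJ}\,P .$$

It follows that $\|F(E)-\phi(w^*)\|_2\le8\sqrt{tJ}$, and hence that

$$\sum e^{\theta s(w)}\|\phi(w)-F(E)\|_2\le12\sqrt{tJ}\,P .$$

Scores change by at most 4, so $|\omega'(w)-\omega(w)|\le(e^{4\theta}-1)e^{\theta s(w)}\le5\theta e^{\theta s(w)}$. In particular, $W'\ge W-5\theta P\ge P/4$. Finally,

$$F(E')-F(E)=\frac1{W'}\sum\big(\omega'(w)-\omega(w)\big)\big(\phi(w)-F(E)\big),$$

which has norm at most $240\,\theta\sqrt{tJ}$. $\square$

*Proof of Theorem 2(a).* Let $E\subseteq D(b)$, and let $E'$ be any neighbour of $E$. If both have at most $N-n$ records, $G$ vanishes on both. Otherwise both are near, and

$$\|G(E)-G(E')\|_2\le4800\sqrt{t/J}\,\ln n+n^{-1/2}=O\big(\sqrt{t/R}\,\ln R\big).\tag{5}$$

Since $\mu\le\frac12$, the absolute log-likelihood ratio of the $i$th sign is at most $2\mu|G_i(E)-G_i(E')|$. Summing over the $n$ queries for this one link, as in Section 4.2, gives

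$$\alpha(l;E,E')\le2\mu^2\|G(E)-G(E')\|_2^2\;l(l+1)=O\Big(\frac{\epsilon^2\ln^2R}{tR}\Big)\,l(l+1).$$

Substituting $t=\Theta(\ln N/\ln R)$ and $R=\ln(1/\beta)/\epsilon$ completes the proof. $\square$

### 5.3 No private algorithm is as accurate

Say that $Y\in\{\pm1\}^n$ *succeeds* at the landmark $x$ if it agrees with $\phi(x)$ in at least $n/2+3\gamma n$ coordinates.

**Lemma 6.** No $(\epsilon,\delta)$-differentially private algorithm $\mathcal A$ succeeds with probability at least $1-2\beta$ on every dataset in $\mathcal G$.

*Proof.* Suppose that $\mathcal A$ does. We may replace any output outside $\{\pm1\}^n$ by a fixed vector. Draw $b$ uniformly from $\bigcup_vB_v$ and let $v$ be its position. Let $K$ be the number of coordinates in which $\mathcal A(D(b))$ agrees with $\phi(v)$. Write $Q(j)=\mathbb P(K\ge j)$ and $j^*=\lceil n/2+2\gamma n\rceil$.

*A lower bound on $Q(j^*)$.* Toggling at most $J$ edges moves $b$ to a landmark $x$. This crosses at most $2J$ links. By group privacy, $\mathcal A(D(b))$ fails at $x$ with probability at most

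$$e^{2\epsilon J}(2\beta+2J\delta)\le2\beta^{3/4}+R\,\delta^{3/4}<\tfrac1{10}.$$

Here we used $e^{2\epsilon J}\le\beta^{-1/4}$ and $\delta\le\min(\beta,R^{-C})$. The vectors $\phi(x)$ and $\phi(v)$ differ in at most $tJ\le\gamma n$ coordinates. Hence $Q(j^*)>9/10$.

*An upper bound on $Q(j^*)$.* Fix a $t$-set $I$. Toggling the edge $\{v,vI\}$ at the current position is an involution of $\bigcup_vB_v$, so it preserves the law of $b$. It crosses two links and flips $\phi(v)$ on $I$. Privacy therefore gives

$$\mathbb P(K\ge j,\ \text{all of }I\text{ agrees})\le e^{2\epsilon}\,\mathbb P(K\ge j-t,\ \text{all of }I\text{ disagrees})+4\delta .$$

Summing over $I$,

$$\binom jtQ(j)\le e^{2\epsilon}\binom{n-j+t}tQ(j-t)+4\delta\binom nt .$$

Suppose that $n/2+\gamma n\le j\le n$. Since $\gamma n\ge t$, we have $n-j+t\le n/2\le j-t$. It follows that

$$\binom{n-j+t}t\Big/\binom jt\le(1+2\gamma)^{-t}\le e^{-3\epsilon},\qquad\binom nt\Big/\binom jt\le2^t .$$

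Thus $Q(j)\le e^{-\epsilon}Q(j-t)+4\cdot2^t\delta$. Because $t/\epsilon\le\gamma n$, we may apply this $\lceil1/\epsilon\rceil$ times starting from $j^*$. We obtain

$$Q(j^*)\le e^{-1}+8R\,N^{-3/4}<\tfrac12,$$

a contradiction. $\square$

*Proof of Theorem 2(b).* Let $D\in\mathcal G$ have position $x$. By Lemma 4(iii), each sign of $\mathcal M(D)$ agrees with $\phi(x)$ independently with probability $\frac12+4\gamma$. By Hoeffding's inequality, $\mathcal M(D)$ fails with probability at most $e^{-2\gamma^2n}\le\beta$. An algorithm within total variation $\beta$ of $\mathcal M$ on $\mathcal G$ would contradict Lemma 6. $\square$

### 5.4 Vector-valued queries

The two theorems also determine the noise needed to release a vector whose sensitivity is known only on subsets of the data.

**Corollary 2.** Let $\epsilon,\delta,N,R$ be as in the main result, and put $\sigma_0=\epsilon^{-3/2}\sqrt{\ln N\,\ln(1/\delta)}$. Let $f$ take values in $\mathbb R^n$, for any $n$. For some $\sigma=O(\sigma_0)$, there is an $(\epsilon,\delta)$-differentially private algorithm that is within total variation $\delta$ of $f(D)+\mathcal N(0,\sigma^2I_n)$ whenever $f$ has $\ell_2$-sensitivity at most 1 on the subsets of $D$. For some $f$, this requires $\sigma=\Omega(\sigma_0/\ln^{3/2}R)$.

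*Proof.* For the Gaussian mechanism, links across which $f$ moves by at most 1 are $1/(2\sigma^2)$-safe [16]. Theorem 1 gives the first claim.

For the second, use the construction with $\beta=\delta$ and take $f=G/\Lambda$, where $\Lambda$ is the bound in (5). Suppose that $\sigma\Lambda\le1/(2\mu)$. On $\mathcal G$, the sign of each noisy coordinate agrees with $\phi(x)$ with probability at least $\Phi(2\mu)\ge(1+\mu)/2$, where $\Phi$ is the normal distribution function. As above, this contradicts Lemma 6. Hence $\sigma>1/(2\mu\Lambda)=\Omega(\sigma_0/\ln^{3/2}R)$. $\square$

## 6 Discussion

We have shown that personalised, data-dependent accountants that stay within budget on large subsets of the data can always be converted into differential privacy. The conversion costs a factor of about $(\log N)/\epsilon$ in the budget, and this cost is necessary up to $\log^3R$. The lower bound concerns every private algorithm. It therefore covers any online filter that leaves answers undisturbed while the per-instance accountants are within budget, and so rules out a lossless solution to the problem raised in [8].

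These results concern the accounting principle, and the hard mechanism is purpose-built. For the particular bagging bound of [1], the gain over worst-case accounting is at most a factor of four, which a general conversion would erase. Conversion is worthwhile when the data-dependent analysis saves more than $(\log N)/\epsilon$.

Three questions remain. (i) Our wrapper needs the whole mechanism in advance, and we do not know whether a filter answering an outside analyst online can attain the same budget. (ii) The factor $\log^3R$ between our bounds may be removable. (iii) For structured base learners, it may be possible to avoid both the loss in budget and the enumeration of subsets.
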